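# Exposure Sets: A Domination Criterion for Identifiable VAEs on Triangle-Free Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

C-iVAE (Wang and Zhou, 2026) rests on the claim that environments need to act only on the roots of a known latent DAG, because the other nodes inherit identifiability from their parents. We study how far this idea can go. Call a node *exposed* if its mechanism may change with the environment. We keep the known graph, the exposed roots and the conditionally Gaussian prior, and allow arbitrary smooth mechanisms and smooth invertible decoders.

For every DAG and any number of environments, identifiability requires each unexposed node to have an exposed *child*. At most one node can be an exception, and none can if the decoder also takes a noise input. In particular, C-iVAE's identifiability theorem is false.

On triangle-free DAGs this domination condition is also sufficient. With $d$ nodes and $15d+2$ environments, almost every model satisfying it is identifiable up to graph automorphisms and the unavoidable surrounding-parent ambiguity. Two changing mechanisms can therefore identify arbitrarily many latent variables. Finally, every DAG becomes generically identifiable, in the same sense, once at most two exposed sinks are attached to it. One sink is not always enough.

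**Keywords:** Identifiability, Variational Autoencoder, Causal Representation Learning, Lower Bounds, Dominating Sets

## 1 Introduction

Latent variables can be recovered from nonlinear mixtures when their distribution changes across environments [5]. For causally related latents, the general guarantees ask essentially every mechanism to change [7, 9, 13]. This is demanding. Hospitals may differ in their patient populations and treatment policies while the physiology in between stays fixed.

Wang and Zhou [14] propose that only the $r$ roots of the latent DAG need external variation. Parent values would then serve as internal environments for all other nodes. However, an external environment is a label on which all candidate models agree, and the decoder does not depend on it. A latent parent has neither property: the decoder can transform the children differently at each parent value.

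We ask which mechanisms must change before parents can play this role. The answer is governed by children. An exposed child restricts how a competing model can mix the coordinates of its parents. Once that restriction is in place, inheritance from parents does work.

Our contributions concern smooth conditionally Gaussian models with a known graph and exposed roots.

1. **Lower Bound.** On every DAG, the exposed nodes must form a dominating set, up to one node when the decoder has no noise input (Theorem 5.1).
2. **Matching Upper Bound.** On triangle-free DAGs, including all polytrees and layered graphs, every dominating set suffices for generic mechanisms (Theorem 5.3). With a single root, the optimal number of exposed nodes can be as small as 2 or as large as $d$.
3. **Constructions for Every DAG.** Two added exposed sinks generically suffice, and one may not (Corollary 5.5). Alternatively, $2r+1$ root environments generically suffice if the decoder splits into two suitable blocks (Corollary 5.6).

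## 2 Related Work

We review results in which all mechanisms change, results that reach unchanged variables, and the techniques we borrow.

### 2.1 Identifiability from Changing Mechanisms

Under nonparametric mixing, Liang et al. [7] and von Kügelgen et al. [13] intervene on all, or all but one, of the nodes. Zhang et al. [16] recover the moral graph from general environments. Cao et al. [1] need only logarithmically many environments, but use paired samples and target every node.

The closest result for our model class is that of Ng et al. [9]. They identify additive and heteroscedastic Gaussian models up to surrounding parents, an ambiguity studied in [4, 12]. Unlike us, they also learn the graph. Their sufficient-change assumption is imposed on every ancestral set, which forces every mechanism to change.

### 2.2 Variables Whose Mechanisms Do Not Change

Li, Pan and Bareinboim [6] give graphical criteria for disentanglement with a known graph, which can reach variables that are never intervened on. Yao et al. [15] identify intersections of shared blocks. Intersecting the variable sets of changing mechanisms cannot separate two unexposed nodes with the same exposed children. Our theorems separate arbitrarily many such nodes.

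Morioka and Hyvärinen [8] use dependence between groups of latents in place of environments. They assume a grouped decoder, a common pairwise potential, and a rank condition on the inter-group weights. We share their idea that one group can act as the auxiliary variable for another. In our main theorem the decoder is unrestricted, the groups are derived and may overlap, and the mechanisms need not be pairwise. We know of no earlier exact criterion for which mechanisms must change in this model class.

### 2.3 Proof Techniques

Measure-preserving counterexamples go back to Hyvärinen and Pajunen [3]. Detecting and removing sinks through derivatives of the log-density follows [9, 10]. Lemma B.1 is a dimension count in the style of Sontag [11]. Lemma C.1 adapts to degree four the analysis of symmetry groups of graphical models in [2].

## 3 Preliminaries

### 3.1 DAG-Structured Priors

Let $G$ be a DAG on a set $V$ of $d$ nodes, with root set $R$ and $r=|R|$. Write $\mathrm{Pa}(c)$ and $\mathrm{Ch}(c)$ for parents and children, and $\mathrm{Fa}(c)=\mathrm{Pa}(c)\cup\{c\}$ for the *family* of $c$. The graph is *triangle-free* if no three nodes are pairwise adjacent. Smooth means $C^\infty$.

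Fix an *exposure set* $S$ with $R\subseteq S\subseteq V$. In environment $e\in\{1,\dots,m\}$ the prior is

$$p_e(z)=\prod_{c\in V}\mathcal N\big(z_c;\ \mu_{c,e}(z_{\mathrm{Pa}(c)}),\ \sigma_{c,e}(z_{\mathrm{Pa}(c)})^2\big).\tag{1}$$

Each *mechanism* $(\mu_{c,e},\log\sigma_{c,e})$ is smooth, and is independent of $e$ if $c\notin S$.

We observe $x=f(z,\varepsilon)$, where $\varepsilon\sim\mathcal N(0,I_\nu)$ is independent noise and $\nu\ge0$. The decoder $f$ is a smooth diffeomorphism from $\mathbb R^{d+\nu}$ onto the data manifold. C-iVAE is the case $S=R$, $\nu=0$. Its structural embeddings are constants for a fixed graph, so they are absorbed in the index $c$.

### 3.2 Identifiability

Two models with the same $G,S,m,\nu$ and data manifold are *equivalent* if $x$ has the same law under both in every environment. Hats denote the second model. The *surrounding parents* of $c$ are

$$\mathrm{Sur}(c)=\{j\in\mathrm{Pa}(c):\mathrm{Ch}(c)\subseteq\mathrm{Ch}(j)\}.$$

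A model is *identifiable* if, for every equivalent model, there is $\pi\in\mathrm{Aut}(G)$ such that

$$z_c=a_c\,\hat z_{\pi(c)}+b_c\qquad(c\in V),\tag{2}$$

where $a_c\ne0$ and $b_c$ are smooth functions of $\hat z_{\mathrm{Sur}(\pi(c))}$.

The functions $a_c,b_c$ cannot be removed. Since $\mathrm{Sur}(j)\subseteq\mathrm{Pa}(c)$ for every parent $j$ of $c$, each substitution (2) with $\pi=\mathrm{id}$ preserves the class (1). In a triangle-free graph only sinks have surrounding parents, so (2) determines every other latent up to a constant scale and shift.

We call $S$ *sufficient* if some model with exposure set $S$ is identifiable.

The phrase *almost every model* has the following meaning. Start from any smooth mechanisms, and fix $N\ge100d^2$. Add to each mean and log-scale a polynomial of degree at most $N$ in the parents, separately for each environment at exposed nodes. The statement must hold for Lebesgue-almost all coefficients and for every decoder. No genericity is assumed of the competing model.

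## 4 Method

This section defines the two conditions that we place on exposure sets, and a construction that meets the second one.

### 4.1 Domination

A node is *dominated* if it is exposed or has an exposed child. The set $S$ is *dominating* if all nodes are dominated. Let $\gamma(G)$ be the least size of a dominating set containing $R$. Domination matters because the likelihood ratios $p_e/p_1$ depend only on dominated coordinates.

### 4.2 Cells and Sentinels

For dominating $S$, link two nodes if they lie in a common *exposed family* $\mathrm{Fa}(s)$, $s\in S$. The connected components are the *cells*. We will show that a competing model cannot mix different cells, so a parent in another cell is a valid auxiliary variable.

A *sentinel* is an exposed sink added to the graph. It represents an additional variable, such as a site-specific decision, that depends on chosen latents and enters the decoder like any other latent.

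Define the depth of a node as the length of a shortest directed path to it from a root. Form $G^+$ by adding two sentinels. The parents of the first are the nodes of odd depth, and the parents of the second are the non-roots of even depth. Omit a sentinel that would have no parents.

## 5 Theoretical Properties

**Theorem 5.1 (Lower Bounds).** *Consider an identifiable model on any DAG.*

1. *At most one node is undominated. If $\nu\ge1$, none is.*
2. *The number of environments satisfies $m\ge d$.*

**Corollary 5.2.** *Let $S=R$, $\nu=0$ and $d-r\ge2$. For any number of environments, every model has an equivalent model with the same prior whose latents are not related to the original ones by a permutation and component-wise maps.*

The prior is unchanged and the decoder remains invertible, so assumptions A1–A6 of [14] are preserved. Hence Theorem 5.1 of [14] is false.

**Theorem 5.3 (Domination Criterion).** *Let $G$ be triangle-free and let $S\supseteq R$ be dominating. If $m\ge15d+2$, almost every model is identifiable.*

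*Consequently, for triangle-free $G$ and $\nu\ge1$, a set $S\supseteq R$ is sufficient if and only if it is dominating, and the least number of exposed nodes is $\gamma(G)$. For $\nu=0$ that number is $\gamma(G)$ or $\gamma(G)-1$.*

**Theorem 5.4 (Arbitrary DAGs).** *Let $G$ be any DAG and let $S\supseteq R$ be dominating. Suppose every unexposed node has a parent outside its cell. If $m\ge15d+2$, almost every model is identifiable.*

By Theorem 5.1, the number of environments in both theorems is optimal up to a constant factor.

**Corollary 5.5 (Two Sentinels).** *For every DAG $G$, expose only the roots and sentinels of $G^+$. If $m\ge15(d+2)+2$, almost every model on $G^+$ is identifiable. There is a seven-node DAG for which the roots and one sentinel are never sufficient, whatever parents the sentinel has.*

**Corollary 5.6 (Two Decoder Blocks).** *Let $S=R$ and $\nu=0$. Partition $V$ into $V_1,V_2$ so that each non-root has a parent in the other part. Restrict all models to decoders $(f_1(z_{V_1}),f_2(z_{V_2}))$ for a fixed split of the observed variables. If $m\ge2r+1$, almost every model is identifiable within this class.*

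Parity of depth gives such a partition for every DAG.

The lower bounds use local rotations that preserve all environments at once (Appendix A). The upper bounds have two stages. External environments first limit which coordinates each recovered latent can depend on. These limits remove the decoder's Jacobian from selected derivatives of the log-density, and the unchanged mechanisms then identify the nodes from the sinks upward. Appendices B and C give the details.

## 6 Examples

The following triangle-free graphs all have one root, so the bound claimed in [14] does not distinguish them. The table gives the exact optimum for $\nu\ge1$.

| Graph on $d\ge3$ nodes | Least number of exposed nodes |
|---|---|
| Root $\to$ $d-2$ middle nodes $\to$ one sink | $2$ |
| Directed path | $1+\lceil(d-1)/2\rceil$ |
| Root $\to$ $d-1$ sinks | $d$ |

Every sink must be exposed, which settles the first and last rows. On the path, each exposed non-root dominates at most two non-roots, and exposing alternate nodes from the sink attains the bound.

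**Choosing an optimal exposure set is NP-hard for $\nu\ge1$.** Given a set-cover instance, draw edges from one root to every element, from each element to the sets containing it, and from every set to one sink. This graph is triangle-free. The root and sink must be exposed, and the sink dominates all set nodes. An exposed element can be replaced by a set containing it. Thus $\gamma(G)$ is two plus the size of a minimum cover.

## 7 Conclusion

With an unrestricted smooth decoder, the number of mechanisms that must change is bounded below by a domination number, up to one node. On triangle-free graphs the domination number is attained generically.

These are population results for a known graph and smooth conditionally Gaussian mechanisms. We have not determined when the exceptional node can occur for $\nu=0$, or found an exact criterion for graphs with triangles. The example in Corollary 5.5, with all six non-roots as parents of the sentinel, shows that domination alone is then insufficient.

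## A Proof of the Lower Bounds

**Lemma A.1.** *Let $y_1,\dots,y_q$, with $q\ge2$, be smooth coordinates on an open set carrying a positive smooth density. There is a measure-preserving diffeomorphism that is the identity outside a compact subset, fixes $y_3,\dots,y_q$, and does not fix $y_1$.*

*Proof.* On a small box, replace $y_2$ by an antiderivative of the density with respect to $y_2$. In the new coordinates the measure is Lebesgue measure. Choose a ball, and rotate the first two coordinates about its centre. Let the angle be a smooth function of the distance to the centre, equal to a quarter turn near the centre and to zero near the boundary. On each plane with $y_3,\dots,y_q$ fixed, this map rotates concentric circles, so it preserves area. ∎

**Observation.** If $z_c=\hat z_c$ whenever $|\hat z_c|$ is large, but not everywhere, then (2) fails. Indeed, (2) gives $\partial z_c/\partial\hat z_{\pi(c)}\ne0$ everywhere, which forces $\pi(c)=c$. Then $z_c$ is affine in $\hat z_c$, so it equals $\hat z_c$ everywhere.

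**Proof of Theorem 5.1.** Suppose a diffeomorphism $H$ of the $(z,\varepsilon)$-space preserves the law in environment 1 and all ratios $p_e/p_1$. Then it preserves the law in every environment, and replacing $f$ by $f\circ H^{-1}$ gives an equivalent model.

If part 1 fails, apply Lemma A.1 in the coordinates $(z,\varepsilon)$. Take $y_1$ to be an undominated coordinate, and $y_2$ another undominated coordinate or a noise coordinate. The ratios depend on neither, and the observation contradicts identifiability.

If $m<d$, the map $z\mapsto(p_e(z)/p_1(z))_{e\ge2}$ has constant rank at most $d-2$ on some open set. By the rank theorem, there are local coordinates in which it does not depend on $y_1,y_2$. Apply Lemma A.1 and the observation again. ∎

**Proof of Corollary 5.2.** Every non-root is undominated, so the construction above gives $H\ne\mathrm{id}$ that is the identity outside a compact set. Suppose $H$ were a permutation composed with component-wise maps. It is the identity on an open set, so the permutation is trivial. Sending another coordinate to infinity shows that each component map is the identity, a contradiction. ∎

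## B Generic Priors

Let $\ell_{c,e}$ be the logarithm of the $c$th factor in (1), and put $L_e=\sum_c\ell_{c,e}$. An omitted environment index means $e=1$. Put $\tau_c=\sigma_c^{-2}$ and $\eta_c=\mu_c\tau_c$, so that $\partial_c\ell_c=\eta_c-\tau_cz_c$. Write $\mathbf e_j$ for the $j$th unit vector.

Let $\mathcal Q_c$ be the space of smooth functions of $z_{\mathrm{Fa}(c)}$ that are polynomials of degree at most two in $z_c$.

**Probes.** Given vectors $\omega_I\in\mathbb R^d$ for the 15 nonempty sets $I\subseteq\{1,2,3,4\}$, define the *probe*

$$P_\omega\phi=\sum_\Pi\nabla^{|\Pi|}\phi\,[\omega_I:I\in\Pi],$$

where $\Pi$ runs over the partitions of $\{1,2,3,4\}$.

By the chain rule, a product $v_1v_2v_3v_4$ of smooth vector fields acts at each point on functions of $z$ as a probe. Here $\omega_I=v_Iz$, with $v_I$ the ordered subproduct. A product of $n\in\{1,2,3\}$ fields is also a probe: treat $\{n,\dots,4\}$ as one index, and set $\omega_I=0$ when $I$ splits it.

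**Definition.** A prior is *generic* if it and its marginals on all ancestral sets satisfy the following at every rational point $z$.

- **(G1)** If $P$ is a probe and $PL_e(z)$ is independent of $e$, then $P$ annihilates $\mathcal Q_s$ at $z$ for every $s\in S$.
- **(G2)** Suppose all $\omega_I$ have zero $j$th entry and $P_\omega L(z+t\mathbf e_j)$ is independent of $t$. Then $P_\omega$ annihilates $\mathcal Q_c$ at $z$ for every $c\in\mathrm{Ch}(j)$, and $P_\omega\tau_j(z)=0$.
- **(G3)** If $u_{\mathrm{Pa}(c)}\ne0$, then $\tau_c(z+tu)$ is not a polynomial in $t$ of degree at most two.
- **(G4)** Let $j,l\in\mathrm{Pa}(c)$ and $g=\log\sigma_c$. On the line $z+t\mathbf e_l$, the functions $\partial_ig$ and $\partial_j\partial_ig$ for $i\in\mathrm{Pa}(c)$, together with their products with $t$, are linearly independent.
- **(G5)** Let $j\in\mathrm{Pa}(c)$. On the line $z+t\mathbf e_j$, the functions $\eta_c,\tau_c$ are linearly independent modulo the span of $1$ and all $\partial_i\ell_{c'}$ with $c'\ne c$.
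- **(G6)** On the line $z+t\mathbf e_c$, take the functions $1$ and $\partial_i\ell_{c'}$ for $c'\in\mathrm{Ch}(c)$ and $i\in\mathrm{Fa}(c')\setminus\{c\}$. Together with their products with $t$, they are linearly independent.

**Lemma B.1.** *Let $\Phi(\omega,\vartheta)$ be real analytic on $\mathbb R^n\times\mathbb R^q$, and let $\kappa_1,\dots,\kappa_M$ be smooth on $\mathbb R^n$, with $M\ge n+2$. For almost all $(\vartheta_1,\dots,\vartheta_M)$, the following holds for every $\omega$: if $\Phi(\omega,\vartheta_t)+\kappa_t(\omega)$ is independent of $t$, then $\Phi(\omega,\cdot)$ is constant.*

*Proof.* Let $\lambda$ be the common value, and suppose $\Phi(\omega,\cdot)$ is not constant. Then $\Psi_t=\Phi+\kappa_t-\lambda$ vanishes at $\vartheta_t$ to finite order in $\vartheta$. So some derivative $\partial_\vartheta^{\alpha_t}\Psi_t$ vanishes there and has nonzero $\vartheta$-gradient.

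For fixed $\alpha_1,\dots,\alpha_M$, these conditions define a submanifold of codimension $M$ in the variables $(\omega,\lambda,\vartheta_1,\dots,\vartheta_M)$. Its dimension is $n+1+Mq-M<Mq$, so its projection to $\mathbb R^{Mq}$ is null. There are countably many choices of the $\alpha_t$. ∎

**Lemma B.2.** *Conditions (G2)–(G6) hold for almost every model. So does (G1) if $m\ge15d+2$.*

*Proof.* It suffices to treat one ancestral set and one rational point. Put $M=15d+2$. The *$k$-jet* of a function at a point is its Taylor polynomial of order $k$. By Hermite interpolation, polynomials of degree at most $n(k+1)-1$ realize arbitrary $k$-jets at $n$ distinct points. Since $N\ge100d^2$, each collection of jets used below is a surjective affine image of the perturbation coefficients.

**(G1).** Apply Lemma B.1 with $\vartheta_e$ the 4-jets of the exposed mechanisms in environment $e$, with $\Phi=P_\omega\sum_{s\in S}\ell_s(z)$, and with $\kappa_e=0$. If $\Phi(\omega,\cdot)$ is constant, then $P_\omega$ annihilates the difference of any two Gaussian log-densities for node $s$.

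These differences span $\mathcal Q_s$. Comparing means $\pm\psi$ with mean $0$ at unit variance gives $\pm\psi z_s-\psi^2/2$. This yields every $\psi z_s$ and every $\psi^2$, and hence every function $\psi$ of the parents. Changing the variance then yields every $\psi z_s^2$.

**(G2).** Fix the mechanisms of all nodes outside $\mathrm{Ch}(j)$, and let $\kappa_t(\omega)$ be their contribution to $P_\omega L(z+t\mathbf e_j)$ for $t=1,\dots,M$. Let $\vartheta_t$ collect the 4-jets at $z+t\mathbf e_j$ of the children's mechanisms, in the variables other than $z_j$. The children's contribution is $\Phi(\omega,\vartheta_t)$ for a single analytic function $\Phi$.

Lemma B.1 makes $\Phi(\omega,\cdot)$ constant, and the spanning argument above gives the first conclusion. The only term that can still depend on $t$ is $P_\omega\ell_j(z+t\mathbf e_j)$. Its $t^2$ coefficient is $-\frac12P_\omega\tau_j(z)$, which must therefore vanish.

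**(G3).** For a unit vector $u\in\mathbb R^{\mathrm{Pa}(c)}$, the equations $\nabla^n\tau_c(z)[u,\dots,u]=0$ for $3\le n\le d+2$ are $d$ independent linear conditions on the jet of $\tau_c$. The unit sphere has dimension less than $d$, so the jets satisfying them for some $u$ form a null set. The jets of $\tau_c$ and of $\log\sigma_c$ correspond diffeomorphically.

**(G4)–(G6).** Each condition asserts the independence of at most $4d^2$ functions on a line. For (G5), first fix the other mechanisms and choose a basis of the stated span.

It is enough to exhibit one smooth example. For that example, the matrix of function values at suitable points has nonzero determinant. This determinant is analytic in the 2-jets of the mechanisms at those points, so it is nonzero almost everywhere. Translate $z$ to the origin, and let $t$ be the coordinate along the line.

For (G4), take

$$g=g_0(t)+\sum_{i\ne l}z_ig_i(t)+\mathbf 1_{j\ne l}\sum_{i\ne l}z_jz_ih_i(t),$$

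with sums over parents of $c$. Let $g_0',g_i,h_i$ be functions $\exp(\lambda t^3)$ with distinct $\lambda>0$. The listed functions are then nonzero multiples of distinct functions $t^n\exp(\lambda t^3)$ with $0\le n\le3$.

For (G5), the restrictions of $\eta_c$ and $\tau_c>0$ to the line can be chosen freely, and the stated span is finite-dimensional.

For (G6), take $\sigma_{c'}=1$ and

$$\mu_{c'}=\exp(\lambda_{c'}t)+\sum_{i\in\mathrm{Pa}(c')\setminus\{c\}}z_i\exp(\lambda_{c'i}t).$$

The listed derivatives are $\exp(\lambda_{c'}t)$ and $-\exp((\lambda_{c'}+\lambda_{c'i})t)$. Choose these exponents distinct and nonzero. ∎

Below, identities obtained at rational points extend to all points by continuity.

## C Proof of the Upper Bounds

We regard $(z,\varepsilon)$ and $(\hat z,\hat\varepsilon)$ as two coordinate systems on the data manifold, and write $\hat\partial_i=\partial/\partial\hat z_i$.

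We use one elementary fact repeatedly. Suppose the first component of a diffeomorphism of $\mathbb R^a\times\mathbb R^b$ does not depend on the second argument. The Jacobian is then block triangular, so the inverse has the same property, and the first component is a diffeomorphism of $\mathbb R^a$.

A *preorder* assigns to each node a set $D(i)\ni i$, with $D(j)\subseteq D(i)$ whenever $j\in D(i)$. Its *classes* are $[i]=\{j:D(j)=D(i)\}$. Two nodes are *separated* if no $D(i)$ contains both. Nodes of one class are separated from the same nodes.

A change of coordinates *respects* $D$ if each $z_i$ depends only on $\hat z_{D(i)}$. By the fact above, functions of $z_{D(i)}$ are then exactly the functions of $\hat z_{D(i)}$.

### C.1 What the External Environments Determine

Call a monomial $\xi^\alpha$ with $1\le|\alpha|\le4$ *admissible* if, for some $s\in S$, its variables lie in $\mathrm{Fa}(s)$ and $\alpha_s\le2$. Let $\mathcal A$ be the span of the admissible monomials. Put $j\in D(i)$ if the operator $\xi_j\,\partial/\partial\xi_i$ preserves $\mathcal A$. This defines a preorder, since $[\xi_l\partial_j,\xi_j\partial_i]=\xi_l\partial_i$ for distinct $i,j,l$.

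**Lemma C.1.** *Let $S$ be dominating and the prior generic. For every equivalent model, $z$ and $\hat z$ are related by a diffeomorphism of $\mathbb R^d$. It respects $D$ after the coordinates of $\hat z$ are relabelled by a permutation preserving $D$.*

*Proof.* Jacobians cancel in likelihood ratios, so $L_e-L_1=\hat L_e-\hat L_1$. The right side is annihilated by each $\partial/\partial\hat\varepsilon_i$, and by $\hat\partial^\alpha$ for every inadmissible $\alpha$ with $1\le|\alpha|\le4$. By (G1), these operators annihilate every $\mathcal Q_s$ with $s\in S$.

By domination, each $z_i$ belongs to some such $\mathcal Q_s$. Hence $z$ does not depend on $\hat\varepsilon$, which proves the first claim.

**The Jacobian preserves $\mathcal A$.** Let $T=\partial z/\partial\hat z$ at a point $z^0$. For admissible $\beta$, the function $(z-z^0)^\beta$ lies in some $\mathcal Q_s$. Its Taylor expansion in $\xi=\hat z-\hat z^0$ starts with $(T\xi)^\beta$, whose inadmissible coefficients must therefore vanish. The substitution $\xi\mapsto T\xi$ thus maps $\mathcal A$ into itself, and by dimension onto itself. It consequently normalizes the space $\mathfrak a$ of linear vector fields that preserve $\mathcal A$.

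**Invariant subspaces.** Applied to a monomial, the operators $\xi_j\partial_i$ with $i\ne j$ give zero or pairwise distinct new monomials. No cancellation is possible, so $\mathfrak a$ is spanned by the $\xi_j\partial_i$ with $j\in D(i)$. In particular, it contains every $\xi_i\partial_i$.

The $\mathfrak a$-invariant spaces of linear forms are therefore the spans $\langle\xi_j:j\in U\rangle$ with $U$ *closed*, meaning $D(i)\subseteq U$ for all $i\in U$. So $T$ permutes the closed sets, preserving inclusion and size. By continuity, this permutation is the same at every point.

**Relabelling.** The sets $D(i)$ are exactly the nonempty closed sets that are not unions of smaller closed sets, so they are permuted among themselves. The class $[i]$ is what remains of $D(i)$ after removing its closed proper subsets, so corresponding classes have equal size. Choose bijections between corresponding classes. The resulting permutation preserves $D$. After relabelling by it, $dz_i$ lies in the span of the $d\hat z_j$ with $j\in D(i)$. ∎

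**Lemma C.2.** *Let $S$ be dominating. Any two members of $D(i)$ lie in a common exposed family. If $G$ is triangle-free, each unexposed node is separated from all its parents, and no $D(i)$ contains a child of $i$.*

*Proof.* Domination makes $\xi_i^2$ admissible. For $j,j'\in D(i)$, replacing its factors one at a time shows that $\xi_j\xi_{j'}$ is admissible. This proves the first claim.

In a triangle-free DAG, the only family containing both ends of an edge $j\to c$ is $\mathrm{Fa}(c)$. This proves the second claim.

Finally, suppose $i\to k$ and $k\in D(i)$. Then $k\in S$, so $\xi_i^4$ is admissible, and hence so is $\xi_i\xi_k^3$. But the only family containing $i$ and $k$ is $\mathrm{Fa}(k)$, which allows degree at most two in $\xi_k$. ∎

### C.2 Inheritance from Parents

**Proposition C.3.** *Let $(p_e)$ be a generic prior on $G$ with $S\supseteq R$. Let $(\hat p_e)$ be priors of the form (1) on a graph $\hat G\cong G$ with the same node set. Suppose a diffeomorphism $z\mapsto\hat z$ carries each $p_e$ to $\hat p_e$ and respects a preorder $D$. Assume one of the following.*

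- *(a) $D(i)=[i]$ for all $i$, and each unexposed node is separated from at least one parent.*
- *(b) $G$ is triangle-free, each unexposed node is separated from all its parents, and no $D(i)$ contains a $\hat G$-child of $i$.*

*After relabelling $\hat z$ within classes, we have $\hat G=G$ and $z_c=a_c\hat z_c+b_c$ with $a_c\ne0$. Moreover, $a_c$, $b_c$ and $z_{\mathrm{Pa}(c)}$ depend only on $\hat z_{\mathrm{Pa}(c)}$.*

*Proof.* We use induction on $d$, the case $d=0$ being empty. The change-of-variables formula gives

$$L_e=\hat L_e+J,\qquad J=\log|\det(\partial\hat z/\partial z)|.\tag{3}$$

The Jacobian is block triangular by classes. Hence $J$ is a sum of terms, each depending on a single $z_{D(i)}$. The operator $\hat\partial_k$ maps functions of $z_{D(i)}$ to functions of $z_{D(i)}$, and annihilates them unless $k\in D(i)$.

Let $k$ be a sink of $\hat G$, and write $v=\hat\partial_k=\sum_iv_i\partial_i$. Each $v_i$ depends only on $z_{D(i)}$ and vanishes unless $k\in D(i)$.

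**Step 1: $v_i=0$ outside $[k]$.** This is immediate under (a). Under (b), suppose otherwise. Let $c$ be the first node outside $[k]$, in a topological order of $G$, with $v_c\not\equiv0$. Then $k\in D(c)$ and $c\notin D(k)$.

Since $k$ is a sink, $v\hat L_e$ depends only on $\hat z_k$ and on the $\hat z_i$ with $i$ a $\hat G$-parent of $k$. None of these depends on $z_c$, because $c\in D(i)$ for such a parent would give $k\in D(i)$, contrary to (b). Therefore

$$\partial_c(vL_e)=\partial_c(vJ).\tag{4}$$

If $c\in S$, then (G1) shows that the operator $\partial_c\circ v$ annihilates $z_c$ and $z_c^2$. This says $\partial_cv_c=0$ and $v_c+z_c\partial_cv_c=0$. So $v_c=0$, a contradiction.

If $c\notin S$, choose a parent $j$ of $c$. No parent of $c$ lies in $[k]\subseteq D(c)$. By the choice of $c$, it follows that $v_{\mathrm{Pa}(c)}=0$, and so

$$vL=v_c\,(\eta_c-\tau_cz_c)+\sum_{c'\ne c}\sum_iv_i\,\partial_i\ell_{c'}.\tag{5}$$

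Because $c$ and $j$ are separated, (4) gives $\partial_j\partial_c(vL)=0$. Choose a rational point $z^0$ with $v_c(z^0)\ne0$. On the plane $z^0+t\mathbf e_c+u\mathbf e_j$, the expression (5) is then a function of $t$ plus a function of $u$.

On this plane each $v_i$ depends on at most one of $t,u$, and $v_c$ depends only on $t$. If $c'\in\mathrm{Ch}(c)$, then $\partial_i\ell_{c'}$ depends only on $t$, because $G$ is triangle-free. For every other $c'\ne c$, it depends only on $u$.

Let $\mathcal E$ be the span of $1$ and the derivatives listed in (G6), as functions of $t$. Let $\mathcal H$ be the span in (G5), as functions of $u$. Collecting the one-variable terms of (5) on the right gives

$$v_c(t)\eta_c(u)-(z_c^0+t)v_c(t)\tau_c(u)+\sum_n\alpha_n(t)H_n(u)+\sum_nE_n(t)\beta_n(u)=\alpha(t)+\beta(u),$$

with finite sums, $H_n\in\mathcal H$ and $E_n\in\mathcal E$.

By (G5), some linear functional on functions of $u$ vanishes on $\mathcal H$ and on $\tau_c$, and equals 1 on $\eta_c$. Applying it gives $v_c\in\mathcal E$. Exchanging the roles of $\eta_c$ and $\tau_c$ gives $(z_c^0+t)v_c\in\mathcal E$. Thus $tv_c\in\mathcal E\cap t\mathcal E$, which is zero by (G6). This contradicts $v_c(z^0)\ne0$.

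**Step 2: sinks correspond to sinks.** Let $P$ be either $v^3$ or $vv'$, where $v'=\hat\partial_{k'}$ for another sink $k'\in[k]$ of $\hat G$. Then $P\hat L_e=0$, so $PL_e=PJ$ by (3).

By Step 1, $P$ differentiates only in $z_{[k]}$, with coefficients depending on $z_{D(k)}$. Also, $PJ$ is a sum of functions of sets $z_{D(i)}$ with $k\in D(i)$. So if $j$ is separated from $k$, neither $PJ$ nor the coefficients of $P$ depend on $z_j$. Each node of $[k]$ is exposed or has a parent separated from $k$. Conditions (G1) and (G2) now give

$$P\mathcal Q_c=0\ \text{ for }c\in S\cup[k],\qquad P\tau_j=0\ \text{ for }j\text{ separated from }k.\tag{6}$$

Take $P=v^3$. Along an integral curve of $v$, both $z_i$ and $z_i^2$ are polynomials of degree at most two for $i\in[k]$. Hence $z_i$ is affine, and the integral curves are the lines $z+tv(z)$.

Suppose $i\in[k]$ has a child $c$ in $G$. If $c\in S\cup[k]$, then $z_i^3\in\mathcal Q_c$, and (6) gives $v_i=0$. Otherwise $c$ is separated from $i$, under either (a) or (b), and hence from $k$. By (6), $\tau_c$ has degree at most two along these lines, and (G3) gives $v_i=0$. So $v$ moves only sinks of $G$.

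Let $K$ and $\hat K$ be the sink sets of $G$ and $\hat G$. They have equal size, so the matrix $(\hat\partial_kz_c)$, indexed by $k\in\hat K$ and $c\in K$, is invertible everywhere. For distinct $k,k'\in\hat K$ we have

$$(\hat\partial_kz_c)(\hat\partial_{k'}z_c)=0.$$

If $k,k',c$ lie in one class, this follows by applying (6) with $P=vv'$ to $z_c$ and $z_c^2$. Otherwise it follows from Step 1.

The matrix therefore has exactly one nonzero entry in each row and column. Its pattern is constant by continuity, and it pairs nodes of the same class. Relabel so that $\hat K=K$ and the matrix is diagonal, and put $A=V\setminus K$. Then

$$z_c=a_c\hat z_c+b_c\qquad(c\in K),\tag{7}$$

where $a_c\ne0$ and $b_c$ depend only on $\hat z_{A\cap D(c)}$.

Moreover, $z_A\mapsto\hat z_A$ is a diffeomorphism carrying the marginals of $p_e$ to those of $\hat p_e$. The induced graphs on $A$ are isomorphic, and the hypotheses persist for the preorder $D(i)\cap A$. By induction, the conclusion holds on $A$.

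**Step 3: the parents of the sinks agree.** Fix $c\in K$. Comparing conditional laws given $z_A$ in (7) yields

$$\sigma_c=|a_c|\hat\sigma_c,\qquad\mu_c=a_c\hat\mu_c+b_c.\tag{8}$$

Let $q\in A$ be a node that is not a $\hat G$-parent of $c$, and write $w=\hat\partial_q=\sum_iw_i\partial_i$. We claim that $w_{\mathrm{Pa}(c)}=0$.

Suppose $c\in S$. The operator $w\hat\partial_c$ annihilates every $\hat L_e$, so by (3) and (G1) it annihilates $\mathcal Q_c$. Applying it to $z_c$ gives $wa_c=0$. Applying it to $z_iz_c$ for $i\in\mathrm{Pa}(c)$ then gives $w_ia_c=0$.

Suppose $c\notin S$. Choose a parent $j$ separated from $c$, and put $g=\log\sigma_c$. By (8), $wg=w\log|a_c|$, which depends only on $z_{D(c)}$. Hence

$$0=\partial_j(wg)=\sum_{i\in\mathrm{Pa}(c)}\big(w_i\,\partial_j\partial_ig+(\partial_jw_i)\,\partial_ig\big).\tag{9}$$

By induction, the coordinate change on $A$ is triangular in a topological order, and each component is affine in its own coordinate. So $w_i$ depends only on $z_i$ and earlier coordinates, and is affine in $z_i$.

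If the claim fails, let $l$ be the last parent of $c$ with $w_l\not\equiv0$. Restrict (9) to a line in direction $\mathbf e_l$ through a rational point where $w_l\ne0$. All coefficients $w_i$ and $\partial_jw_i$ in (9) are affine along this line. By (G4) they vanish, a contradiction.

The claim and (8) give $wa_c=wb_c=0$. Thus $a_c$, $b_c$ and $z_{\mathrm{Pa}(c)}$ depend only on the $\hat z$-coordinates of the $\hat G$-parents of $c$. Each $z_i$ does depend on $\hat z_i$, so every $G$-parent of $c$ is a $\hat G$-parent. The two graphs agree on $A$ and have equally many edges, so $\hat G=G$. ∎

### C.3 Completing the Proofs

The conclusion of Proposition C.3 implies (2). Indeed, $z_c$ depends only on $\hat z_{\mathrm{Fa}(c)}$, and also only on $\hat z_{\mathrm{Pa}(c')}$ for each child $c'$ of $c$. The intersection of these index sets is $\{c\}\cup\mathrm{Sur}(c)$. Since $\hat G=G$ after relabelling, the total relabelling is an automorphism.

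**Proof of Theorem 5.3.** By Lemma B.2 we may assume that the prior is generic. Apply Lemma C.1, and let $\hat G$ be the relabelled graph of the competing model. Lemma C.2 gives hypothesis (b). Its last clause transfers from $G$ to $\hat G$ because the relabelling preserves $D$. Proposition C.3 gives identifiability, and Theorem 5.1 gives the remaining statements. ∎

**Proof of Theorem 5.4.** Apply Lemmas B.2 and C.1. By Lemma C.2, each $D(i)$ lies in the cell of $i$. The coordinate change therefore also respects the preorder that assigns to each node its cell. This preorder satisfies hypothesis (a). ∎

**Proof of Corollary 5.5.** In $G^+$, the exposed families partition the nodes, so they are the cells. Every unexposed node has a parent of depth one less, and that parent lies in another cell. Theorem 5.4 applies.

For the negative statement, take a root with two disjoint outgoing paths of three nodes each, and add one sentinel $s$. Suppose a model is identifiable. By Theorem 5.1, at most one path node is not a parent of $s$. So one whole path $i\to j\to k$ lies in $\mathrm{Pa}(s)$.

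Apply Lemma A.1 to the density $p(z_j\mid z_i)\,p(z_k\mid z_j)$, with $(y_1,y_2,y_3)=(z_j,z_k,z_i)$. The resulting map preserves the joint law of the seven original nodes in every environment. It changes only parents of $s$, as an invertible function of parents of $s$, so the mechanism of $s$ can absorb it. This gives an equivalent model, and the observation in Appendix A shows that (2) fails. ∎

**Proof of Corollary 5.6.** For almost all root parameters in $2r+1$ environments, the differences of natural parameters have rank $2r$. Hence $1$ and the functions $L_e-L_1$ span all $z_s$ and $z_s^2$ with $s\in R$. The same holds for the roots of each ancestral set. Probes annihilate constants, so (G1) follows, and Lemma B.2 gives (G2)–(G6).

The block form of the decoders makes the coordinate change respect the partition $\{V_1,V_2\}$. Proposition C.3(a) applies. ∎
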